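\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\eps}{\varepsilon}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

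\title{Normal Cones Obeying the Two Calculus Patterns:\\
A Semialgebraic Classification and an Independence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Benko and Mehlitz traced the calculus of variational analysis back to two patterns, governed by calmness and by inner calmness*. We ask which notions of a normal cone obey both patterns. We work in finite dimensions with local, closed-valued constructions which respect smooth changes of coordinates, satisfy the upper estimate for Cartesian products, and give the usual answer for a half-line. Robustness is not assumed.
On closed semialgebraic sets, we find all such constructions. Each limiting normal has a rational order, and the constructions are precisely the truncations of the limiting normal cone by this order. They form a chain whose smallest member is the limiting normal cone to the tangent cone.
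On arbitrary closed sets, the limiting normal cone is the largest construction. It is the only one with equality in the product rule if and only if there is no Ramsey ultrafilter. Thus, if ZFC is consistent, it does not decide this uniqueness question.
We also show that no such construction obeys the patterns under fuzzy inner calmness*, and we answer the question of Benko and Mehlitz on first-order conditions for inner calmness*.

\section{Introduction}

A set with corners or cusps has no normal space, and nonsmooth analysis offers several substitutes. A small normal cone gives strong optimality conditions. It is useful, however, only if it can be estimated for sets which are assembled from simpler ones. The regular normal cone is small and fails this test. The limiting normal cone of Mordukhovich passes it, see the monographs \cite{Mo06,RW98}. One would like to know how much freedom the calculus leaves, and whether it can be kept with a smaller cone.

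The classical answers rely on \emph{robustness}, i.e., on closedness of the construction under limits of base points. Ioffe \cite{Io84} proved that the limiting subdifferential is minimal among robust subdifferentials with some natural properties, see also \cite[Section~2.5]{Mo06}. Later, he characterized the approximate $G$-subdifferential by trustworthiness, robustness, tightness, and geometric compatibility on all Banach spaces \cite{Io09,Io12}. Robustness is not a calculus rule, though, and smaller objects appear once it is dropped. Treiman's linear generalized gradient \cite{Tr95} is built from proximal normals whose radii are at least proportional to the distance from the reference point. Gfrerer \cite{Gf19} sharpened M-stationarity by passing to the tangent cone before taking limiting normals. We are not aware of a published result which describes all the possibilities.

The work of Benko and Mehlitz \cite{BM22} makes it possible to pose this problem precisely. They derive the standard rules from changes of coordinates, Cartesian products, and two patterns. The first pattern relates the domain of a set-valued mapping to its graph, and it comes with assumptions of inner type, notably the \emph{inner calmness*} of \cite{Be21}. The second relates an image set to the graph, and it comes with \emph{calmness}, see also \cite{GO16,HJO02}. For limiting normals, the first pattern needs only inner semicompactness, so the rate provided by inner calmness* is not used. We determine what can be gained from this rate.

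We call a local, closed-valued construction a \emph{normal calculus} if it satisfies the two elementary rules, is correct for a half-line, and obeys the two patterns under inner calmness* and calmness, see Definition~\ref{def:calculus}. The product rule is required only as an upper estimate. Our main results are the following two theorems.

The first one, Theorem~\ref{thm:classification}, lists all normal calculi on the closed semialgebraic sets. A limiting normal $x^*$ to such a set at $\xb$ is almost normal on small balls near $\xb$. Within distance $t$ of $\xb$, the best radius not exceeding $t$ behaves like $t^\gamma$ for a rational number $\gamma\ge1$, which we call the \emph{order} of $x^*$. The normal calculi are exactly the constructions which keep the normals whose order lies in a fixed non-empty initial segment of $\Q\cap[1,\infty)$. In particular, there is a sharpest calculus on semialgebraic sets, namely $N_{T_\Omega(\xb)}(0)$.

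The second one, Theorem~\ref{thm:independence}, concerns arbitrary closed sets. The limiting normal cone satisfies the product rule with equality. We prove that another normal calculus with this property exists if and only if there is a Ramsey ultrafilter. The existence of such ultrafilters is independent of the axioms ZFC of set theory, provided these are consistent. The link is the passage to a subsequence in the definition of inner calmness*.

Both theorems rest on a representation result, Theorem~\ref{thm:representation}: a normal calculus is determined by its values on a family of three-dimensional test sets. The representation also shows that the assumption in the first pattern is delicate. With inner semicompactness, only the limiting normal cone remains, and with fuzzy inner calmness*, nothing remains. It therefore matters whether Gfrerer's first-order sufficient condition for calmness, together with inner semicompactness, yields inner calmness* or only its fuzzy version. This was left open in \cite{BM22}. We show that it yields inner calmness* for mappings with a closed graph.

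Section~\ref{sec:prelim} fixes the notation. The representation is proved in Section~\ref{sec:rep}, and the smaller calculi are constructed in Section~\ref{sec:construction}. Section~\ref{sec:class} contains the main theorems. We discuss optimality conditions and the open question in Section~\ref{sec:appl}, and we close with some remarks in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Normals and Their Profiles}

All spaces are Euclidean, $\B$ is the closed unit ball, and $\N=\{1,2,\dots\}$. For a closed set $\Omega\subset\R^n$ and $\xb\in\Omega$, we denote by $T_\Omega(\xb)$ the Bouligand tangent cone. Its polar $\widehat N_\Omega(\xb)$ is the regular normal cone. The limiting normal cone $N_\Omega(\xb)$ consists of the limits of sequences $x_k^*\in\widehat N_\Omega(x_k)$ with $x_k\to\xb$. For the basic facts on semialgebraic sets, we refer to \cite{BCR98}.

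Let $\eps>0$ and $r\ge0$. We say that $x^*$ is \emph{$(\eps,r)$-normal} to $\Omega$ at $p\in\Omega$ if
\[
 \ip{x^*,x-p}\le\eps\norm{x-p}\qquad\text{for all }x\in\Omega\text{ with }\norm{x-p}<r.
\]
The set of pairs $(p,r)$ with this property is closed.

\begin{definition}
The \emph{profiles} of the triple $(\Omega,\xb,x^*)$ are the functions $R_\eps$, $\eps>0$, given for $t\ge0$ by
\[
 R_\eps(t):=\max\{r\in[0,t]\mid x^*\text{ is $(\eps,r)$-normal to $\Omega$ at some }p\in\Omega\cap(\xb+t\B)\}.
\]
A \emph{gauge} is a nondecreasing, upper semicontinuous function $\rho\colon[0,\infty)\to[0,\infty)$ with $\rho(t)=O(t)$ as $t\downarrow0$. We write $\rho\preceq\rho'$ if there is $L>0$ such that $\rho(t)\le L\rho'(Lt)$ for all small $t$.
\end{definition}

Every profile is a gauge, and $R_\eps$ is nondecreasing in $\eps$. If $\Omega$ is semialgebraic, so is the function $(\eps,t)\mapsto R_\eps(t)$. For $x^*\in\widehat N_\Omega(\xb)$, we have $R_\eps(t)=t$ for small $t$. The description of limiting normals through $\eps$-normals, see \cite[Definition~1.1, Theorem~1.6]{Mo06}, gives
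\begin{equation}\label{eq:limiting}
 x^*\in N_\Omega(\xb)\quad\Longleftrightarrow\quad R_\eps(t)>0\ \text{ for all }\eps,t>0.
\end{equation}

\subsection{Calmness-Type Properties}

Let $M\colon\R^m\tto\R^n$ have a closed graph, and let $\yb\in\dom M$. The mapping $M$ is \emph{calm} at $(\yb,\xb)\in\gph M$ if there are $\kappa>0$ and a neighborhood $U$ of $\xb$ with $M(y)\cap U\subset M(\yb)+\kappa\norm{y-\yb}\B$ for all $y$ near $\yb$.

The following notions from \cite{Be21,BM22} are always understood w.r.t.\ $\dom M$. The mapping $M$ is \emph{inner semicompact} at $\yb$ if every sequence $y_k\to\yb$ in $\dom M$ has a subsequence along which suitable points $x_k\in M(y_k)$ converge. It is \emph{inner calm*} at $\yb$ if there is $\kappa>0$ such that, for every such sequence, one finds $\xb$ and $x_k\in M(y_k)$ with
\begin{equation}\label{eq:ic}
 \norm{x_k-\xb}\le\kappa\norm{y_k-\yb}
\end{equation}
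along a subsequence. Then $\xb\in M(\yb)$. Finally, $M$ is \emph{inner calm* in the fuzzy sense} at $\yb$ if, for each unit vector $v\in T_{\dom M}(\yb)$, estimate \eqref{eq:ic} can be achieved for some $\kappa$ and some sequence converging to $\yb$ from direction $v$.

\subsection{Ramsey Ultrafilters}

A free ultrafilter on a countably infinite set is \emph{Ramsey}, or selective, if every function on this set is constant or injective on some member of the ultrafilter. Ramsey ultrafilters exist under the continuum hypothesis \cite[Theorem~7.8]{Je03}. Kunen \cite{Ku76} showed that their nonexistence is consistent with ZFC, provided ZFC is consistent.

We identify subsets of $\N$ with points of the compact space $\{0,1\}^\N$. A theorem of Mathias \cite{Ma77} states the following. If $\cU$ is a Ramsey ultrafilter on $\N$ and $\mathcal A$ is an analytic family of infinite sets, then there is $J\in\cU$ such that either all or none of the infinite subsets of $J$ belong to $\mathcal A$. Recall that projections of Borel sets are analytic.

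\begin{lemma}\label{lem:H}
Let $\cH$ be either the family of all infinite subsets of $\N$ or a Ramsey ultrafilter on $\N$.
\begin{itemize}
\item[(i)] If $I_1\supset I_2\supset\dots$ belong to $\cH$, there is $I\in\cH$ such that $I\setminus I_j$ is finite for all $j$.
\item[(ii)] Let $I\in\cH$, and let $\mathcal A$ be an analytic family of infinite subsets of $I$. If every infinite subset of $I$ contains a member of $\mathcal A$, then $\mathcal A\cap\cH\ne\varnothing$.
\end{itemize}
\end{lemma}
\begin{proof}
Only the ultrafilter case needs an argument. For (i), let $f(k)$ be the largest $j\le k$ with $k\in I_j$, or $0$ if there is none. This function is unbounded on each member of $\cH$. Hence, it is injective on some $I\in\cH$, and this set is as required. For (ii), take $J$ from the theorem of Mathias. The infinite set $I\cap J$ contains a member of $\mathcal A$, so $I\cap J$ itself belongs to $\mathcal A$.
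\end{proof}

\section{On Normal Cones with Two Patterns}\label{sec:rep}

Throughout, $\fC$ is either the class of all closed sets or the class of all closed semialgebraic sets, in Euclidean spaces of all dimensions. In the second case, only semialgebraic gauges are considered. All auxiliary sets in this section are then semialgebraic by the Tarski--Seidenberg theorem.

\begin{definition}\label{def:calculus}
A \emph{normal calculus} on $\fC$ assigns to each $\Omega\subset\R^n$ from $\fC$ and each $x\in\Omega$ a closed set $\cN_\Omega(x)\subset\R^n$. This set depends only on the germ of $\Omega$ at $x$, and the following rules hold whenever the sets involved, including the graphs of $g$ and $M$, belong to $\fC$.
\begin{itemize}
\item[\textup{(N0)}] \textup{Normalization:} $\cN_{\R_-}(0)=\R_+$.
\item[\textup{(N1)}] \textup{Coordinates:} $\cN_{g^{-1}(C)}(x)=\nabla g(x)^\top\cN_C(g(x))$ for $C^1$-diffeomorphisms $g$ of $\R^n$.
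\item[\textup{(N2)}] \textup{Products:} $\cN_{C_1\times C_2}(x_1,x_2)\subset\cN_{C_1}(x_1)\times\cN_{C_2}(x_2)$.
\item[\textup{(N3)}] \textup{Domain pattern:} If $M$ is inner calm* at $\yb$ and $y^*\in\cN_{\dom M}(\yb)$, then $(y^*,0)\in\cN_{\gph M}(\yb,\xb)$ for some $\xb\in M(\yb)$.
\item[\textup{(N4)}] \textup{Image pattern:} If $M$ is calm at $(\yb,\xb)$ and $x^*\in\cN_{M(\yb)}(\xb)$, then $(y^*,x^*)\in\cN_{\gph M}(\yb,\xb)$ for some $y^*$.
\end{itemize}
We call $\cN$ \emph{exact on products} if equality holds in \textup{(N2)}. For $x\notin\Omega$, we set $\cN_\Omega(x):=\varnothing$.
\end{definition}

By \cite[Lemmas~2.1 and~2.2, Theorems~3.1 and~3.2]{BM22}, the limiting normal cone $N$ is a normal calculus which is exact on products. For the rest of this section, $\cN$ is an arbitrary normal calculus on $\fC$.

\subsection{Consequences of the Rules}

Rule (N3) does not say which base point $\xb$ occurs. We first show that the base point can be prescribed.

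\begin{lemma}\label{lem:cover}
Let $C,D,D_0\in\fC$ with $D_0\subset D$, let $\Phi$ be a linear map with $\Phi(C)\subset D$, and fix $\zb\in C$ and $\yb:=\Phi\zb$. Assume that, for some $\kappa>0$, each $y\in D\setminus D_0$ near $\yb$ equals $\Phi z$ for some $z\in C$ with $\norm{z-\zb}\le\kappa\norm{y-\yb}$. Then each $y^*\in\cN_D(\yb)$ satisfies
\[
 y^*\in\cN_{D_0}(\yb)\qquad\text{or}\qquad\Phi^\top y^*\in\cN_C(\zb).
\]
\end{lemma}
\begin{proof}
Set $h(z):=\norm{z-\zb}^2-\kappa^2\norm{\Phi z-\yb}^2$ and
\[
 C':=\{(y,s,z)\mid z\in C,\ y=\Phi z,\ s\ge h(z)\}.
\]
Let $M$ be the mapping of the variables $(y,s)$ whose graph is the disjoint union of $C'\times\{1\}$ and $D_0\times\R\times\{(\zb,0)\}$. It is locally bounded and has a closed graph, so $D':=\dom M$ is closed.

We have $D'\subset D\times\R$, and $(y,0)\in D'$ for all $y\in D$ near $\yb$. Thus, the mapping $s\mapsto\{y\mid(y,s)\in D'\}$ is calm at $(0,\yb)$, and its value at $0$ agrees with $D$ near $\yb$. By (N4) and (N1), we find $s^*$ with $(y^*,s^*)\in\cN_{D'}(\yb,0)$.

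Let $(y,s)\in D'$ be near $(\yb,0)$. If $y\in D_0$, then $(\zb,0)\in M(y,s)$. Otherwise, a point $z\in C\cap\Phi^{-1}(y)$ nearest to $\zb$ satisfies $(z,1)\in M(y,s)$ and $\norm{z-\zb}\le\kappa\norm{y-\yb}$. Hence, $M$ is inner calm* at $(\yb,0)$. Moreover, $M(\yb,0)\subset\{(\zb,0),(\zb,1)\}$. Now (N3), locality, and (N2) give $y^*\in\cN_{D_0}(\yb)$ or $(y^*,s^*,0)\in\cN_{C'}(\yb,0,\zb)$.

In the second case, we use that $C'$ is the pre-image of $\{0\}\times\R_+\times C$ under the diffeomorphism $(y,s,z)\mapsto(y-\Phi z,s-h(z),z)$. Since $\nabla h(\zb)=0$, rules (N1) and (N2) yield $\Phi^\top y^*\in\cN_C(\zb)$.
\end{proof}

\begin{lemma}\label{lem:rules}
The following assertions hold for sets from $\fC$.
\begin{itemize}
\item[(i)] \textup{Union rule:} $\cN_{C_1\cup C_2}(x)\subset\cN_{C_1}(x)\cup\cN_{C_2}(x)$ for $x\in C_1\cap C_2$.
\item[(ii)] \textup{Ray rule:} If $\Omega+\R_+w\subset\Omega$, then $\ip{x^*,w}\le0$ for all $x^*\in\cN_\Omega(x)$.
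\item[(iii)] \textup{Pre-image rule:} Let $g$ be a $C^1$-map with graph in $\fC$, let $C:=g^{-1}(D)$, and let $\dist(z,C)\le\kappa\dist(g(z),D)$ hold for all $z$ near $\zb\in C$. Then $\cN_C(\zb)\subset\nabla g(\zb)^\top\cN_D(g(\zb))$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), apply Lemma~\ref{lem:cover} to the identity. For (ii), apply it with $C:=\Omega\times\R_-$, $\Phi(x,s):=x-sw$, $D:=\Omega$, and $D_0:=\varnothing$. Then (N2) and (N0) give $-\ip{x^*,w}\ge0$. In particular, $\cN_{\R^n}(x)\subset\{0\}$.

In (iii), the mapping $y\mapsto\{z\mid g(z)+y\in D\}$ is calm at $(0,\zb)$. Its graph is the pre-image of $D\times\R^n$ under the diffeomorphism $(y,z)\mapsto(g(z)+y,z)$. The claim follows from (N4), (N1), (N2), and $\cN_{\R^n}(\zb)\subset\{0\}$.
\end{proof}

Next, we show that the rules force the sign condition of M-stationarity on the complementarity angle
\[
 A:=\{(a,b)\in\R^2\mid a\ge0,\ b\ge0,\ ab=0\}.
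\]
The idea is to write $A$ as a slice of a set which has two different decompositions.

\begin{lemma}\label{lem:angle}
If $(\lambda,\mu)\in\cN_A(0)$ and $\mu>0$, then $\lambda=0$.
\end{lemma}
\begin{proof}
Set $Q:=\{(y,a,b)\mid |a|\le|y|,\ b\ge0\}$ and $H_\pm:=\{(y,a,0)\mid a\ge\pm y\}$. Then $G:=Q\cup H_+$ equals $Q\cup H_-$. The mapping $y\mapsto\{(a,b)\mid(y,a,b)\in G\}$ has the value $A$ at $0$, and its value at $y$ lies in $A+|y|\B$. By (N4), we have $(y^*,\lambda,\mu)\in\cN_G(0)$ for some $y^*$. The ray rule with $w=(0,0,1)$ excludes this vector from $\cN_Q(0)$. By the union rule, it belongs to both $\cN_{H_+}(0)$ and $\cN_{H_-}(0)$. Since $H_\pm$ is invariant under translations along $\R(\pm1,1,0)$, the ray rule gives $\lambda\pm y^*=0$.
\end{proof}

\subsection{Representation by Test Sets}

With a gauge $\rho$, we associate the closed set
\[
 W_\rho:=\{(a,b,t)\in\R^3\mid t\ge0,\ 0\le a\le\rho(t),\ ab\le0\}.
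\]
We say that $\rho$ is \emph{detected} by $\cN$ if $(0,1,0)\in\cN_{W_\rho}(0)$. The zero gauge is not detected, by the ray rule applied to $W_0=\{0\}\times\R\times\R_+$. By (N1), a gauge $\rho$ is detected if and only if $t\mapsto L\rho(Lt)$ is, for any $L>0$. In the next two proofs, we may therefore replace $\preceq$ by an inequality for small $t$.

\begin{proposition}\label{prop:nec}
We have $\cN_\Omega(\xb)\subset N_\Omega(\xb)$ for all $\Omega\in\fC$ and $\xb\in\Omega$. Moreover, let $x^*\in\cN_\Omega(\xb)$, and let a profile of $(\Omega,\xb,x^*)$ satisfy $R_\eps\preceq\rho$ for a gauge $\rho$. Then $\rho$ is detected.
\end{proposition}
\begin{proof}
Let $x^*\in\cN_\Omega(\xb)$, and let $R_\eps(t)\le\rho(t)$ for small $t$. We may assume $x^*\ne0$, since a triple with $x^*=0$ has the same profiles as $(\R_-,0,1)$. In three steps, we show that
\begin{equation}\label{eq:star}
 (\lambda,\mu,0)\in\cN_{W_\rho}(0)\quad\text{for some }\lambda\le0<\mu.
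\end{equation}

\emph{Step 1: Thickening the set.}
Let $e_0:=x^*/\norm{x^*}$. Choose vectors $e_1,\dots,e_m$, $m\ge1$, orthogonal to $x^*$, whose convex hull contains all $e\perp x^*$ with $\norm e\le\norm{x^*}/\eps$. Set
\[
 \Pi:=\conv\{e_0,\dots,e_m\},\qquad G:=\{(y,x)\in\R\times\R^n\mid x\in\Omega+|y|\Pi\},
\]
and let $G_+$ and $G_-$ be the parts of $G$ where $y\ge0$ and $y\le0$, respectively. The mapping with graph $G$ is calm, so $\xi:=(y^*,x^*)\in\cN_G(0,\xb)$ for some $y^*$. As $G$ is symmetric in $y$, we may take $y^*\le0$.

Put $v_i:=(1,e_i)$ for $i=0,\dots,m$ and $v_-:=(-1,e_0)$. We have $G_-+\R_+v_-\subset G_-$ and $\ip{\xi,v_-}>0$, which shows $\xi\notin\cN_{G_-}(0,\xb)$. Hence, $\xi\in\cN_{G_+}(0,\xb)$, and $G_++\R_+v_0\subset G_+$ gives $y^*+\norm{x^*}\le0$. Altogether,
\begin{equation}\label{eq:signs}
 \ip{\xi,v_-}>0,\qquad\ip{\xi,v_0}\le0,\qquad\ip{\xi,v_i}=y^*<0\quad(i=1,\dots,m).
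\end{equation}

\emph{Step 2: Covering $G_+$.}
Define
\[
 F:=\{(a,b,t)\in\R^{m+1}\times\R\times\R\mid(a_0,b,t)\in W_\rho,\ (a_i,b)\in A\ (i=1,\dots,m)\}
\]
and $\Phi(p,a,b,t):=(0,p)+\sum_{i=0}^ma_iv_i+bv_-$. On $F$, we have $a\ge0$ and $b\ge0$, and $a=0$ or $b=0$. Thus, $\Phi(\Omega\times F)\subset G$.

Let $(y,x)\in G_+$ be near $(0,\xb)$. The pairs $(p,a)\in\Omega\times\R^{m+1}_+$ with $(y,x)=(0,p)+\sum_ia_iv_i$ form a non-empty compact set. Choose one for which $a_0$ is minimal. We claim that $x^*$ is $(\eps,a_0)$-normal to $\Omega$ at $p$. Otherwise, there is $p'\in\Omega$ with $\norm{p'-p}<a_0$ and $\ip{x^*,p'-p}>\eps\norm{p'-p}$. Write $p'-p=s(e_0-e)$ with $e\perp x^*$. Then $0<s<a_0$ and $\norm e\le\norm{p'-p}/s\le\norm{x^*}/\eps$. Consequently,
\[
 (0,p)+sv_0=(0,p')+s(1,e)\qquad\text{with}\qquad(1,e)\in\conv\{v_1,\dots,v_m\}.
\]
This contradicts the minimality of $a_0$.

For $t:=\max\{a_0,\norm{p-\xb}\}$, we obtain $a_0\le R_\eps(t)\le\rho(t)$. Thus, $(p,a,0,t)\in\Omega\times F$ is a pre-image of $(y,x)$. Since $\sum_ia_i=y$, its distance from $(\xb,0,0,0)$ is at most a fixed multiple of $\norm{(y,x-\xb)}$. Lemma~\ref{lem:cover} with $D:=G$ and $D_0:=G_-$, followed by (N2), gives
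\[
 \bigl(\ip{\xi,v_0},\dots,\ip{\xi,v_m},\ip{\xi,v_-},0\bigr)\in\cN_F(0).
\]

\emph{Step 3: Splitting the normal.}
The set $F$ is the pre-image of $W_\rho\times A^m$ under a linear map. Suppose that the image of $(a,b,t)$ is within distance $\delta$ of a point
\[
 \bigl((a_0',b_0',t'),(a_1',b_1'),\dots,(a_m',b_m')\bigr)\in W_\rho\times A^m.
\]
Put $b':=\max\{0,\min_ib_i'\}$. Then $(a',b',t')\in F$. Moreover, $\min_ib_i'\le b'\le b_1'$ gives $|b'-b|\le\delta$. Hence, the pre-image rule applies. Together with (N2), it yields numbers $\mu_0,\dots,\mu_m$ with sum $\ip{\xi,v_-}$ such that
\[
 (\ip{\xi,v_0},\mu_0,0)\in\cN_{W_\rho}(0),\qquad(\ip{\xi,v_i},\mu_i)\in\cN_A(0)\quad(i=1,\dots,m).
\]
By \eqref{eq:signs} and Lemma~\ref{lem:angle}, we have $\mu_i\le0$ for $i\ge1$. So $\mu_0>0$, and \eqref{eq:star} is proved.

\emph{Conclusion.}
Suppose $x^*\notin N_\Omega(\xb)$. By \eqref{eq:limiting}, some profile vanishes near $0$, so \eqref{eq:star} holds for $\rho=0$. This contradicts the ray rule. Thus, $\cN\subset N$ on all of $\fC$.

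In particular, the vector in \eqref{eq:star} is a limit of regular normals to $W_\rho$ with positive second component. These are based at points with $a>0$, because $(0,1,0)$ is tangent wherever $a=0$. At points with $a>0$, the vector $(-1,0,0)$ is tangent. Hence $\lambda\ge0$, i.e., $\lambda=0$. Finally, $W_\rho$ is invariant under positive scaling of $b$, so (N1) allows us to take $\mu=1$.
\end{proof}

For the converse, we assemble the test set from copies of $\Omega$.

\begin{proposition}\label{prop:suf}
Let $\Omega\in\fC$, $\xb\in\Omega$, and $x^*\in\R^n$. If $\rho$ is detected and the profile $R_\eps$ of $(\Omega,\xb,x^*)$ satisfies $\rho\preceq R_\eps$, then there is $\eta\in\cN_\Omega(\xb)$ with $\norm{\eta-x^*}\le\eps$.
\end{proposition}
\begin{proof}
Let $\rho(t)\le R_\eps(t)$ for small $t$. The function $q(u):=\ip{x^*,u}-\eps\norm u$ is superadditive and positively homogeneous. Let $P$ be the closed set of all $z=(a,b,t,x,p,r)$ such that $p\in\Omega$, the vector $x^*$ is $(\eps,r)$-normal to $\Omega$ at $p$, and
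\[
 t\ge0,\qquad0\le r\le\rho(t),\qquad a=\max\{0,r-\norm{x-p}\},\qquad b\le q(x-p).
\]
Here, $x$ ranges over $\R^n$. Set $C:=\{z\in P\mid x\in\Omega\}$ and $\zb:=(0,0,0,\xb,\xb,0)$.

If $z\in C$ and $a>0$, then $\norm{x-p}<r$ and, thus, $b\le0$. So the projection $\Phi z:=(a,b,t)$ maps $C$ into $W_\rho$. Conversely, let $(a,b,t)\in W_\rho$ be near $0$ with $a>0$. Since $a\le R_\eps(t)$, the vector $x^*$ is $(\eps,a)$-normal at some $p\in\Omega\cap(\xb+t\B)$, and $(a,b,t,p,p,a)\in C$. Lemma~\ref{lem:cover} with $D:=W_\rho$ and $D_0:=W_0$ gives $(0,1,0,0,0,0)\in\cN_C(\zb)$.

For $z\in P$ and $u\in\R^n$, the point
\[
 z^u:=\bigl(\max\{0,r-\norm{x+u-p}\},\,b+q(u),\,t,\,x+u,\,p,\,r\bigr)
\]
belongs to $P$, and $\norm{z^u-z}\le L\norm u$ with a constant $L$. Hence, $\dist(z,C)\le L\dist(x,\Omega)$ for $z\in P$. It follows that the pre-image rule applies to $C=\{z\mid(z,x)\in P\times\Omega\}$. We obtain $\eta\in\cN_\Omega(\xb)$ with
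\[
 (0,1,0,-\eta,0,0)\in\cN_P(\zb)\subset N_P(\zb).
\]

Fix $u\in\R^n$. At every $z\in P$, the curve $s\mapsto z^{su}$, $s\ge0$, provides a tangent $(\alpha,q(u),0,u,0,0)$ to $P$ with $|\alpha|\le\norm u$. We pair these tangents with regular normals converging to $(0,1,0,-\eta,0,0)$ and get $q(u)-\ip{\eta,u}\le0$. As $u$ was arbitrary, $\norm{x^*-\eta}\le\eps$ follows.
\end{proof}

\begin{theorem}\label{thm:representation}
Every normal calculus $\cN$ on $\fC$ satisfies
\[
 \cN_\Omega(\xb)=\{x^*\mid\text{all profiles of }(\Omega,\xb,x^*)\text{ are detected by }\cN\}
\]
for all $\Omega\in\fC$ and $\xb\in\Omega$. Moreover, $\widehat N_\Omega(\xb)\subset\cN_\Omega(\xb)\subset N_\Omega(\xb)$.
\end{theorem}
\begin{proof}
The formula follows from the two propositions and the closedness of $\cN_\Omega(\xb)$. Proposition~\ref{prop:nec}, applied to $(\R_-,0,1)$, shows that every gauge which equals $t$ near $0$ is detected. This gives $\widehat N\subset\cN$.
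\end{proof}

We conclude this section with the properties of the detected gauges. They rest on a simple estimate.

\begin{lemma}\label{lem:escape}
Let $Z\subset\R^2\times\R^l$ be a closed set which contains a point $(a,b,z)$ and the line $\{0\}\times\R\times\{z\}$. If a vector $(0,1,z^*)$ is $(\frac12,r)$-normal to $Z$ at $(a,b,z)$, then $r\le2|a|$.
\end{lemma}
\begin{proof}
If $r>2|a|$, the point $(0,b+r/2,z)$ has distance less than $r$ from $(a,b,z)$. The corresponding inner product equals $r/2$, so the defining inequality fails.
\end{proof}

The vector $(0,1,0)$ is $(\eps,\rho(t))$-normal to $W_\rho$ at $(\rho(t),0,t)$. Together with Lemma~\ref{lem:escape}, this shows that the profiles of $(W_\rho,0,(0,1,0))$ satisfy
\begin{equation}\label{eq:test}
 \rho\preceq R_\eps\le2\rho\qquad\text{for }0<\eps\le\tfrac12.
\end{equation}

\begin{lemma}\label{lem:detected}
The gauge $t\mapsto t$ is detected, and the following assertions hold.
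\begin{itemize}
\item[(i)] If $\rho$ is detected and $\rho\preceq\rho'$, then $\rho'$ is detected.
\item[(ii)] If $\max\{\rho_1,\rho_2\}$ is detected, then $\rho_1$ or $\rho_2$ is detected.
\item[(iii)] If $\cN$ is exact on products and $\rho_1,\rho_2$ are detected, then so is $\min\{\rho_1,\rho_2\}$.
\end{itemize}
\end{lemma}
\begin{proof}
The first claim was shown above. Assertion (i) follows from \eqref{eq:test} and Proposition~\ref{prop:nec}. Assertion (ii) is the union rule for $W_{\rho_1}\cup W_{\rho_2}$. In (iii), the vector $((0,1,0),(0,1,0))$ belongs to $\cN_{W_{\rho_1}\times W_{\rho_2}}(0)$. Lemma~\ref{lem:escape}, applied in each factor, gives $R_{1/2}\le2\min\{\rho_1,\rho_2\}$ for its profile. Now use Proposition~\ref{prop:nec}.
\end{proof}

\section{Construction of Smaller Calculi}\label{sec:construction}

We now build normal calculi on all closed sets which are smaller than $N$. As in \cite{Tr95}, we compare the radius of normality with the distance from the reference point.

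Let $\cH$ be as in Lemma~\ref{lem:H}, and let $\varphi=(\varphi_k)$ be a positive sequence with $k\varphi_k\to0$. In terms of the profiles of $(\Omega,\xb,x^*)$, we define
\begin{equation}\label{eq:Nphi}
 x^*\in N^{\varphi,\cH}_\Omega(\xb)\quad:\Longleftrightarrow\quad
 \{k\in\N\mid R_\eps(\eps/k)\ge\varphi_k/\eps\}\in\cH\ \text{ for all }\eps>0.
\end{equation}

\begin{theorem}\label{thm:existence}
The construction $N^{\varphi,\cH}$ is a normal calculus on the class of all closed sets. If $\cH$ is a Ramsey ultrafilter, it is exact on products.
\end{theorem}
\begin{proof}
Locality is clear. If $\norm{x^*-\tilde x^*}\le\eps/2$, the profile $R_\eps$ of $x^*$ dominates the profile $R_{\eps/2}$ of $\tilde x^*$. Hence, the values are closed. From $k\varphi_k\to0$ and \eqref{eq:limiting}, we get $\widehat N\subset N^{\varphi,\cH}\subset N$, which gives (N0).

The index sets in \eqref{eq:Nphi} decrease as $\eps\downarrow0$. By Lemma~\ref{lem:H}(i), we thus have $x^*\in N^{\varphi,\cH}_\Omega(\xb)$ if and only if there is a \emph{witness} for $x^*$. By this, we mean a set $I\in\cH$ and vectors $x_k^*$, $k\in I$, which are $(\eps_k,r_k)$-normal to $\Omega$ at points $p_k$, where
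\[
 x_k^*\to x^*,\qquad\eps_k\to0,\qquad k(\norm{p_k-\xb}+r_k)\to0,\qquad r_k/\varphi_k\to\infty
\]
along $I$. Enlarging $\eps_k$, we can always arrange $x_k^*=x^*$.

(N1): Let $L$ be a Lipschitz constant of $g$ near $\xb$, and take a witness for $y^*$ and $C$ at $g(\xb)$ with points $g(p_k)$. By strict differentiability, $\nabla g(\xb)^\top y^*$ is $(L\eps_k+o(1),r_k/L)$-normal to $g^{-1}(C)$ at $p_k$. This is a witness, since $g^{-1}$ is locally Lipschitz. The other inclusion follows by symmetry.

(N2): The components of a witness for $C_1\times C_2$ are witnesses for the factors. Conversely, if $x_i^*$ is $(\eps,r)$-normal to $C_i$ at $p_i$ for $i=1,2$, then
\begin{equation}\label{eq:product}
 (x_1^*,x_2^*)\text{ is $(2\eps,r)$-normal to }C_1\times C_2\text{ at }(p_1,p_2).
\end{equation}
If $\cH$ is an ultrafilter, we can intersect the index sets of two witnesses, and equality follows.

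(N3): Take a witness for $y^*$ and $\dom M$ at $\yb$. Let $\mathcal A$ consist of the infinite sets $J\subset I$ for which there is $\xb$ with
\[
 \dist(\xb,M(p_k))\le\kappa\norm{p_k-\yb}\qquad\text{for all }k\in J,
\]
where $\kappa$ is the constant from \eqref{eq:ic}. This family is analytic. By inner calmness*, every infinite subset of $I$ contains one of its members. Lemma~\ref{lem:H}(ii) yields $J\in\mathcal A\cap\cH$ with an associated point $\xb\in M(\yb)$. Let $x_k\in M(p_k)$ be nearest to $\xb$. Then $(y^*,0)$ is $(\eps_k,r_k)$-normal to $\gph M$ at $(p_k,x_k)$, and this is a witness on $J$.

(N4): Let $\yb=0$, let $\kappa\ge1$ be a calmness constant, and set $L:=\kappa(\norm{x^*}+1)$. Take a witness for $x^*$ and $M(0)$ at $\xb$. Enlarging $\eps_k$, we may assume $\eps_k^2r_k/\varphi_k\to\infty$. Fix a large $k\in I$ and drop the index, so that $\eps\le1$. By calmness,
\[
 \ip{x^*,x-p}\le\eps\norm{x-p}+L\norm y
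\]
holds for all $(y,x)\in\gph M$ with $\norm{x-p}+\kappa\norm y<r$. We apply the usual quadratic penalization and keep track of the radius. Set $h:=\eps r/5$ and
\[
 \nu(y,x):=\bigl(\eps^2\norm{x-p}^2+L^2\norm y^2\bigr)^{1/2},\qquad
 \psi(y,x):=\ip{x^*,x-p}-\nu(y,x)^2/h.
\]
On the compact set $\gph M\cap\{\nu\le2h\}$, the above estimate applies and gives $\psi\le\sqrt2\nu-\nu^2/h$. As $\psi(0,p)=0$, a maximizer $z$ of $\psi$ on this set satisfies $\nu(z)\le\sqrt2h$. Therefore, $\norm{z-(0,p)}\le r$, and $\nabla\psi(z)=(y^*,\tilde x^*)$ satisfies $\norm{y^*}\le3L$ and $\norm{\tilde x^*-x^*}\le3\eps$. For $z'\in\gph M$ with $\norm{z'-z}<\eps h/(2L^2)$, we have $\nu(z')\le2h$, and so
\[
 \ip{\nabla\psi(z),z'-z}\le L^2\norm{z'-z}^2/h\le\eps\norm{z'-z}.
\]
Thus, $(y_k^*,\tilde x_k^*)$ is $(\eps_k,\eps_k^2r_k/(10L^2))$-normal to $\gph M$ at $z_k$. The infinite index sets along which the bounded sequence $(y_k^*)$ converges form a Borel family. By Lemma~\ref{lem:H}(ii), one of them belongs to $\cH$. This gives the required witness.
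\end{proof}

\section{Classification Results}\label{sec:class}

\subsection{Semialgebraic Sets}

For a semialgebraic set, the profiles of a limiting normal reduce to a single number.

\begin{lemma}\label{lem:order}
Let $\Omega$ be closed and semialgebraic, and let $x^*\in N_\Omega(\xb)$. There is a unique rational number $\gamma\ge1$ such that, for every sufficiently small $\eps>0$, the quotient $R_\eps(t)/t^\gamma$ has a finite positive limit as $t\downarrow0$.
\end{lemma}
\begin{proof}
For fixed $\eps$, the function $R_\eps$ is semialgebraic with $0<R_\eps(t)\le t$ for $t>0$. By its Puiseux expansion, it is asymptotic to $c\,t^{\gamma(\eps)}$ with $c>0$ and rational $\gamma(\eps)\ge1$.

The graphs of all $R_\eps$ are described by a fixed number of polynomials of bounded degree, and they have empty interior. So each lies in the zero set of a nonzero polynomial in $(t,r)$ whose degree is bounded independently of $\eps$. Two different monomials of this polynomial must vanish to the same order along the graph. This leaves finitely many values for $\gamma(\eps)$. Being monotone, $\gamma(\eps)$ is constant for small $\eps$.
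\end{proof}

We call $\gamma$ the \emph{order} of $x^*$. By \eqref{eq:test}, the normal $(0,1,0)$ to $W_{t^\gamma}$ at $0$ has order $\gamma$. Thus, every rational $\gamma\ge1$ occurs. The normals of order one have a familiar description.

\begin{lemma}\label{lem:one}
Let $\Omega$ be closed and semialgebraic. The limiting normals of order one at $\xb\in\Omega$ are precisely the elements of $N_{T_\Omega(\xb)}(0)$.
\end{lemma}
\begin{proof}
Put $T:=T_\Omega(\xb)$ and $\Omega_t:=(\Omega-\xb)/t$. For each $u$, the bounded semialgebraic function $t\mapsto\dist(u,\Omega_t)$ has a limit as $t\downarrow0$. Hence, $\dist(\cdot,\Omega_t)\to\dist(\cdot,T)$ uniformly on bounded sets.

Consider closed sets $C,C'$ whose distance functions differ by at most $\delta$ on $2\B$. Let $x^*$ be $(\eps,r)$-normal to $C$ at $p\in\B$, where $2\delta<r\le1$. Let $p'$ maximize
\[
 \chi(x):=\ip{x^*,x-p}-2\eps\norm{x-p}
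\]
on $C'\cap(p+\frac r2\B)$. On this set, $\chi(x)\le-\eps\norm{x-p}+(\norm{x^*}+\eps)\delta$, while $\chi(p')\ge-(\norm{x^*}+2\eps)\delta$. If $\delta$ is small in terms of $\eps$, $r$, and $\norm{x^*}$, we get $\norm{p'-p}<r/4$. Maximality and the triangle inequality then show that $x^*$ is $(2\eps,r/4)$-normal to $C'$ at $p'$.

Let $x^*\in N_T(0)$. Applying this with $C=T$ and $C'=\Omega_t$, we find for each $\eps$ some $r>0$ with $R_{2\eps}(2t)\ge rt/4$ for small $t$. So $x^*$ is a limiting normal to $\Omega$ of order one. Conversely, let $x^*$ have order one. We apply the argument with $C=\Omega_t$ and $C'=T$, where $r$ can be chosen independently of small $t$. It shows that, for each $\eps$, the vector $x^*$ is $(2\eps,r')$-normal to $T$ at some point, with $r'>0$. As $T$ is a cone, \eqref{eq:limiting} gives $x^*\in N_T(0)$.
\end{proof}

By a \emph{segment}, we mean a non-empty set $\Gamma\subset\Q\cap[1,\infty)$ which contains $\Q\cap[1,\gamma]$ whenever it contains $\gamma$. For closed semialgebraic $\Omega$, we set
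\[
 N^\Gamma_\Omega(\xb):=\{x^*\in N_\Omega(\xb)\mid\text{the order of $x^*$ belongs to }\Gamma\}.
\]

\begin{theorem}\label{th:dummy}\label{thm:classification}
The map $\Gamma\mapsto N^\Gamma$ is a bijection between the segments and the normal calculi on the closed semialgebraic sets. Each $N^\Gamma$ is exact on products, and it is the restriction of a normal calculus on all closed sets. In particular, the normal calculi on the closed semialgebraic sets form a chain, with smallest element $N_{T_\Omega(\xb)}(0)$ and largest element $N_\Omega(\xb)$.
\end{theorem}
\begin{proof}
Let $\cN$ be a normal calculus on the closed semialgebraic sets. By Lemma~\ref{lem:detected}, the set $\Gamma$ of rational $\gamma\ge1$ for which $t^\gamma$ is detected is a segment. Let $x^*\in N_\Omega(\xb)$ have order $\gamma$. Then $t^\gamma\preceq R_\eps$ for all $\eps$, and $R_\eps\preceq t^\gamma$ for small $\eps$. By Lemma~\ref{lem:detected}(i), all profiles of $x^*$ are detected if and only if $\gamma\in\Gamma$. Theorem~\ref{thm:representation} gives $\cN=N^\Gamma$.

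Conversely, let $\Gamma$ be a segment. If it is unbounded, then $N^\Gamma=N$. Otherwise, one of two cases occurs:
\begin{itemize}
\item $\Gamma=\Q\cap[1,s)$ for a real $s>1$, and we set $\varphi_k:=k^{-s}$;
\item $\Gamma=\Q\cap[1,s]$ for a rational $s\ge1$, and we set $\varphi_k:=k^{-s}/\log(k+1)$.
\end{itemize}
In both cases, $k^{-\gamma}/\varphi_k$ tends to infinity for $\gamma\in\Gamma$ and is bounded for all other rational $\gamma\ge1$. Let $x^*$ have order $\gamma$. If $\gamma\in\Gamma$, all index sets in \eqref{eq:Nphi} are cofinite. If $\gamma\notin\Gamma$, fix a small $\eps_0\le1$. There is $L$ with $R_\eps(\eps/k)\le R_{\eps_0}(1/k)\le L\varphi_k$ for all $k$ and all $\eps\le\eps_0$. So the index set is empty for small $\eps$. Thus,
\begin{equation}\label{eq:trace}
 N^{\varphi,\cH}=N^\Gamma\quad\text{on the closed semialgebraic sets}
\end{equation}
for every $\cH$ from Lemma~\ref{lem:H}. Taking for $\cH$ the family of all infinite sets, we obtain the desired extension from Theorem~\ref{thm:existence}.

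By \eqref{eq:product}, a pair of limiting normals has at most the larger of the two orders, so $N^\Gamma$ is exact on products. Different segments give different calculi because every order occurs. The last claim follows from Lemma~\ref{lem:one}.
\end{proof}

\subsection{Closed Sets and the Exact Product Rule}

On semialgebraic sets, exactness on products comes for free. On arbitrary closed sets, the witnesses for two normals may live on different scales. An exact product rule then requires a coherent choice of scales, and the domain pattern puts a strong condition on this choice.

\begin{theorem}\label{thm:independence}
The following statements are equivalent.
\begin{itemize}
\item[(i)] On the class of all closed sets, there is a normal calculus which is exact on products and differs from the limiting normal cone.
\item[(ii)] Every $N^\Gamma$ extends to a normal calculus on all closed sets which is exact on products.
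\item[(iii)] There is a Ramsey ultrafilter.
\end{itemize}
Consequently, if ZFC is consistent, it neither proves nor refutes that the limiting normal cone is the only normal calculus on all closed sets which is exact on products.
\end{theorem}
\begin{proof}
The implication (iii)$\Rightarrow$(ii) follows from Theorem~\ref{thm:existence} and \eqref{eq:trace}, and (ii)$\Rightarrow$(i) is clear.

Let $\cN$ be as in (i). By Theorem~\ref{thm:representation} and \eqref{eq:limiting}, there is a gauge $\rho$ which is positive on $(0,\infty)$ and not detected. Choose a strictly decreasing positive sequence $(t_k)$ with
\begin{equation}\label{eq:tk}
 t_{k+1}\le\rho(t_k)\qquad\text{and}\qquad t_k\le\rho(3^{-k}/2)\qquad\text{for all }k\in\N.
\end{equation}
Then $t_k\to0$. For $J\subset\N$, define a compact set and a gauge by
\[
 E_J:=\{0\}\cup\bigcup_{k\in J}[t_{k+1},t_k],\qquad\rho_J(t):=\max(E_J\cap[0,t]).
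\]
We have $\rho_{I\cup J}=\max\{\rho_I,\rho_J\}$, and $\rho_\N(t)=t$ for small $t$. By Lemma~\ref{lem:detected}, $\rho_{I_0}$ is detected, where $I_0$ is either the set of even numbers or the set of odd numbers. We show that
\[
 \cU:=\{J\subset I_0\mid\rho_J\text{ is detected}\}
\]
is a Ramsey ultrafilter on $I_0$.

\emph{Step 1: $\cU$ is a free ultrafilter.}
By Lemma~\ref{lem:detected}, $\cU$ is closed under supersets in $I_0$, and $I\cup J\in\cU$ implies $I\in\cU$ or $J\in\cU$. It contains no finite set $J$, since $\rho_J$ then vanishes near $0$.

Let $I,J\subset I_0$ be disjoint, and let $t\in[t_{k+1},t_k)$. Only one of $k$ and $k+1$ belongs to $I_0$, so one of the sets $I,J$ contains neither. Therefore,
\[
 \min\{\rho_I(t),\rho_J(t)\}\le t_{k+2}\le\rho(t_{k+1})\le\rho(t).
\]
By Lemma~\ref{lem:detected}(i) and (iii), $I$ and $J$ cannot both belong to $\cU$. Hence, for arbitrary $I,J\in\cU$, we have $I\setminus J\notin\cU$ and, thus, $I\cap J\in\cU$. So $\cU$ is a free ultrafilter.

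\emph{Step 2: $\cU$ is Ramsey.}
Let $f$ be a function on $I_0$. The family $\mathcal F$ of all subsets of $I_0$ on which $f$ is constant or injective is compact and contains all singletons. Every infinite subset of $I_0$ contains an infinite member of $\mathcal F$. The function $\iota(J):=\sum_{k\in J}3^{-k}$ is continuous, and
\begin{equation}\label{eq:sep}
 |\iota(J')-\iota(J)|\ge3^{-k}/2\qquad\text{whenever }k\in J'\setminus J.
\end{equation}
Define $M\colon\R^3\tto\R$ by
\[
 \gph M:=\bigcup_{J\in\mathcal F}W_{\rho_J}\times\{\iota(J)\}.
\]
The set $\{(J,s)\mid s\in E_J\}$ is compact, so $(J,t)\mapsto\rho_J(t)$ is upper semicontinuous. Hence, $\gph M$ is closed. Since $\mathcal F$ contains the singletons, $\dom M=W_{\rho_{I_0}}$.

We claim that $M$ is inner calm* at $0$. Let $(a^j,b^j,s^j)\to0$ in $\dom M$. If $a^j=0$ infinitely often, then $\iota(\varnothing)$ lies in infinitely many of the images. Otherwise, for large $j$, there is $k_j\in I_0$ with $0<a^j\le\rho_{\{k_j\}}(s^j)$. This implies $t_{k_j+1}\le s^j$, so $k_j\to\infty$. Choose an infinite set $J\in\mathcal F$ consisting of such indices. Then $\iota(J)$ lies in infinitely many of the images. In both cases, \eqref{eq:ic} holds along a subsequence with left-hand side zero.

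Now (N3) yields $J\in\mathcal F$ with $(0,1,0,0)\in\cN_{\gph M}(0,\iota(J))$. We estimate the profile of this normal. Suppose that it is $(\frac12,r)$-normal at a point $(a,b,t,\iota(J'))\in\gph M$ within distance $s$ of $(0,\iota(J))$. Lemma~\ref{lem:escape} gives $r\le2a\le2\rho_{J'}(s)$. For $k\in J'\setminus J$, we have $3^{-k}/2\le s$ by \eqref{eq:sep}, and so $t_k\le\rho(s)$ by \eqref{eq:tk}. Consequently,
\[
 R_{1/2}(s)\le2\max\{\rho_J(s),\rho(s)\}.
\]
By Proposition~\ref{prop:nec}, $\max\{\rho_J,\rho\}$ is detected. As $\rho$ is not, Lemma~\ref{lem:detected}(ii) gives $J\in\cU$. Thus, $f$ is constant or injective on a member of $\cU$, and (iii) holds.

The final assertion follows from the results of \cite{Je03,Ku76} quoted in Section~\ref{sec:prelim}.
\end{proof}

\subsection{Other Assumptions of Inner Type}

Two relaxations of inner calmness* are used in \cite{BM22}. Requiring the domain pattern under either of them makes the chain from Theorem~\ref{thm:classification} collapse.

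\begin{corollary}\label{cor:other}
Let $\cN$ be a normal calculus on $\fC$.
\begin{itemize}
\item[(i)] If the conclusion of \textup{(N3)} holds for all inner semicompact mappings, then $\cN=N$.
\item[(ii)] The conclusion of \textup{(N3)} fails for some semialgebraic mapping with closed graph and domain which is inner calm* in the fuzzy sense.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Let $\rho$ be a gauge which is positive on $(0,\infty)$. Choose a homeomorphism $\theta$ of $[0,\infty)$ with $\theta\le\rho$ near $0$. We can take $\theta(s):=\int_0^s\rho$, or a high power of $s$ in the semialgebraic case. The mapping $M(a,b,t):=\{\theta^{-1}(t)\}$, defined on the test set of the gauge $t\mapsto t$, is inner semicompact at $0$. Hence, $(0,1,0,0)\in\cN_{\gph M}(0)$. By Lemma~\ref{lem:escape}, the profile of this normal satisfies $R_{1/2}\le2\theta$. So $\rho$ is detected by Proposition~\ref{prop:nec}. Theorem~\ref{thm:representation} and \eqref{eq:limiting} give $\cN=N$.

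(ii) Let $v(s):=(1,s,s^2)$, and define $M\colon\R^3\tto\R^2$ by
\[
 \gph M:=\{(\tau v(s),(s,0))\mid\tau,s\in\R\}\cup\{(y,(0,1))\mid y_2=0\}.
\]
This set is closed, and $D:=\dom M$ is the cone $\{y\mid y_1y_3=y_2^2\text{ or }y_2=0\}$. As $M$ is constant on open rays, it is inner calm* at $0$ in the fuzzy sense. For $\tau s\ne0$, the vector $(1,-2/s,1/s^2)$ is a regular normal to $D$ at $\tau v(s)$. Thus, $y^*:=(1,0,0)$ belongs to $N_D(0)=N_{T_D(0)}(0)$. Theorem~\ref{thm:classification}, applied to the restriction of $\cN$ to semialgebraic sets, gives $y^*\in\cN_D(0)$.

On the other hand, $(v(s),0)$ is tangent to the first piece of $\gph M$ at $(\tau v(s),(s,0))$, and $(y^*,0)$ is tangent to the second piece everywhere. Both vectors have inner product $1$ with $(y^*,0)$. Hence, $(y^*,0)$ is not a limiting normal to $\gph M$ at any point. Since $\cN\subset N$, the claim follows.
\end{proof}

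\section{Applications}\label{sec:appl}

\subsection{The Sharpest Stationarity Condition with a Calculus}

Let $\xb$ be a local minimizer of $f(x)$ subject to $g(x)\in D$, where $f$ and $g$ are continuously differentiable and $D$ is closed. Assume that the error bound from Lemma~\ref{lem:rules}(iii) holds near $\xb$. For every normal calculus $\cN$ on all closed sets, the inclusion $\widehat N\subset\cN$ and the pre-image rule yield a multiplier
\begin{equation}\label{eq:KKT}
 \lambda\in\cN_D(g(\xb))\qquad\text{with}\qquad\nabla f(\xb)+\nabla g(\xb)^\top\lambda=0.
\end{equation}

If $D$ is semialgebraic, Theorem~\ref{thm:classification} lists all conditions which arise in this way. The weakest is M-stationarity. The strongest asks for $\lambda\in N_{T_D(g(\xb))}(0)$. This last condition is not new, as it is the starting point of Gfrerer's linearization procedure \cite{Gf19}. Our result adds that its multiplier set obeys both patterns, and that no normal calculus has a smaller one.

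If $D$ is a finite union of convex polyhedra, as in complementarity-constrained optimization, then $D-g(\xb)$ agrees with its tangent cone near $0$. In this case, \eqref{eq:KKT} is M-stationarity for every normal calculus.

\subsection{A First-Order Condition for Inner Calmness*}

To use the smaller calculi, one has to verify inner calmness*. By Corollary~\ref{cor:other}(ii), the fuzzy version is not enough.

Let $M$ have a closed graph. Gfrerer's \emph{first-order sufficient condition for calmness} (FOSCclm) at $(\yb,\xb)\in\gph M$ reads as follows, see \cite[Section~4]{BM22}. If $u\ne0$ and $(y^*,0)$ is a limit of regular normals to $\gph M$ at points converging to $(\yb,\xb)$ from direction $(0,u)$, then $y^*=0$. Under the assumptions of the next result, \cite[Corollary~4.9]{BM22} gives inner calmness* in the fuzzy sense. Its authors ask whether inner calmness* holds.

\begin{proposition}
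Let $M$ have a closed graph and be inner semicompact at $\yb\in\dom M$. If FOSCclm holds at $(\yb,\xb)$ for each $\xb\in M(\yb)$, then $M$ is inner calm* at $\yb$.
\end{proposition}
\begin{proof}
By \cite[Lemma~4.7]{BM22}, $M$ is calm at each $(\yb,\xb)$. If all points of $M(\yb)$ are isolated, $M$ is thus isolatedly calm at each of them. Together with inner semicompactness, this implies inner calmness* by \cite[Lemma~4.3(ii)]{BM22}.

Otherwise, there are points $x_k\ne\xb$ in $M(\yb)$ which converge to some $\xb$ from a direction $u\ne0$. Suppose that $M$ lacks the Aubin property at each $(\yb,x_k)$. By the Mordukhovich criterion \cite[Theorem~9.40]{RW98}, there are unit vectors $y_k^*$ with $(y_k^*,0)\in N_{\gph M}(\yb,x_k)$. We approximate them up to $1/k$ by regular normals at points within distance $\norm{x_k-\xb}^2$ of $(\yb,x_k)$. These points converge to $(\yb,\xb)$ from direction $(0,u)$, so any cluster point of $(y_k^*)$ violates FOSCclm.

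Hence, $M$ has the Aubin property at some $(\yb,x_k)$. For this fixed $k$ and some $\kappa$, we get $\dist(x_k,M(y))\le\kappa\norm{y-\yb}$ for all $y$ near $\yb$. This implies inner calmness*.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

A normal calculus has only one kind of freedom: it chooses the scales on which almost normal vectors are counted. On semialgebraic sets, this choice is a cut in the rational orders. On arbitrary closed sets, a nontrivial choice can be combined with the exact product rule precisely when a Ramsey ultrafilter exists.

Some questions are not settled here. On arbitrary closed sets, we have shown that every normal calculus is determined by its detected gauges, but we have not characterized the families of gauges which occur. We used closedness of the sets $\cN_\Omega(\xb)$ only to let $\eps\downarrow0$ in Proposition~\ref{prop:suf}, and we have not decided whether it follows from the other rules. The corresponding classifications for directional normal cones and for infinite-dimensional spaces are left for future work.

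\end{document}
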